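# TD-Learning in Switching Non-Stationary Markov Decision Processes: The Correct Limit and a Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Amiri and Magnússon concerns temporal-difference (TD) learning when a hidden Markov chain switches the environment. It states that the iterates converge to the value function of the model averaged over the stationary distribution of that chain. This statement is false, as we show with two states and two environments. The average must be conditioned on the observed state. We prove the corrected theorem for all deterministic Robbins–Monro step-sizes, using one martingale and one change of variable. Our convergence condition is also necessary, so the proof gives the original conclusion in every model for which it is true. The same argument covers Q-learning.

## 1 Introduction

Reinforcement learning algorithms are often run in systems whose dynamics depend on a mode that the agent cannot see. Amiri and Magnússon [1] model this by a Switching Non-Stationary Markov Decision Process (SNS-MDP), in which the mode follows a finite Markov chain. Their main result [1, Theorem 2] asserts that tabular TD-learning converges almost surely to the value function of a single averaged environment.

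**That theorem cannot be proved as stated, because it is false.** The current state and the current mode both depend on the previous mode, so they are in general correlated. The updates at a given state therefore sample the modes with state-dependent frequencies.

With the limit corrected, convergence has a one-page proof. The weighted TD errors at the limit form a convergent series. Adding the tail of this series to the error of the algorithm cancels the noise and leaves a contraction inequality.

This paper makes four contributions:

1. We give counterexamples that satisfy all the hypotheses of [1, Theorem 2].
2. We give a short proof of convergence to the correct limit, with exactly the step-size conditions of [1]. It uses only the convergence of $L^2$-bounded martingales and the limit theorem for finite Markov chains.
3. We prove a converse, and so identify all models for which the conclusion of [1] holds.
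4. We deduce the corresponding convergence result for Q-learning.

The proofs are in the supplementary sections after the references.

## 2 Related Work

One line of research treats TD-learning as stochastic approximation with Markovian noise. The argument in [1] constructs a chain of triples, checks that a mean matrix is negative definite, and invokes [2, Proposition 4.8]. That proposition contains the convergence argument, which groups time into blocks and constructs a supermartingale. Chandak et al. [3] use the ODE method. Liu, Xie and Zhang [4] combine a Poisson equation with a Moreau envelope and obtain rates for power-law step-sizes. These methods reach beyond tabular algorithms, but our problem needs none of them.

Another line exploits the tabular structure. The maximum-norm proofs in [5, 6] require noise with zero conditional mean, which fails under hidden Markov switching. Sharifnassab and Sutton [7] give a very short convergence proof for *expected* TD updates. Their sampled result assumes independent draws.

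Our tools are classical. Lemma 1 is a strong law of the kind proved by McLeish [8], and we prove it by Gordin's martingale decomposition [9]. Adding future noise to the iterate is the perturbed-state device described by Kushner and Yin [10].

The closest works are [11] and [12]. Singh, Jaakkola and Jordan [11] found that, in ergodic partially observed models, TD(0) and Q-learning weight hidden states by their conditional stationary probabilities. The form of our corrected limit is theirs. Kara and Yüksel [12] give the simplest complete proof of such a result that we know, and we take from them the idea of evaluating the noise only at the fixed point.

Their theorem allows general ergodic data, but it requires the step-size $1/(1+\text{visit count})$, which turns the accumulated noise into a sample mean. It therefore does not cover the step-sizes of [1]. Their proof splits the error into three auxiliary recursions, shows that a small ball is absorbing, and iterates a sequence of shrinking bounds. Here one substitution and the single inequality (8) replace those steps.

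## 3 Notation

Vectors and matrices are written in bold. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\mathbb 1\{\cdot\}$ is an indicator. Functions on a finite set are column vectors, and distributions are row vectors. For a distribution $\rho$ on $\mathcal S\times\mathcal E$, we write $\rho(s)=\sum_e\rho(s,e)$ and, when this is positive, $\rho(e\mid s)=\rho(s,e)/\rho(s)$.

## 4 Switching Non-Stationary Markov Reward Processes

Fixing the policy in an SNS-MDP gives the following reward process.

**Definition 1 ([1]).** An *SNS-MRP* consists of finite sets $\mathcal S$ and $\mathcal E$, a transition function $q$ on $\mathcal E$, and a discount factor $\gamma\in[0,1)$. Each $e\in\mathcal E$ has a stochastic matrix $\mathbf P_e(s,s')=p_e(s'\mid s)$ and a reward vector $\mathbf r_e$. The pair $Y_k=(S_k,E_k)$ is a Markov chain with transition matrix

$$
\mathbf H\big((s,e),(s',e')\big)=p_e(s'\mid s)\,q(e'\mid e).
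$$

The agent observes $S_k$ and $R_k=\mathbf r_{E_k}(S_k)$, but not $E_k$.

The standing hypothesis of [1] is the following.

**Assumption 1.** The chain $q$ and every $\mathbf P_e$ are irreducible and aperiodic.

This assumption does not make $\mathbf H$ irreducible, so we allow an arbitrary $\mathbf H$. Let $d$ be the least common multiple of the periods of its closed classes. As recalled in Section 12,

$$
\boldsymbol\Pi=\lim_{n\to\infty}\mathbf H^{dn}\ \text{ exists,}\qquad \sum_{n=0}^\infty\|\mathbf H^n(\mathbf I-\boldsymbol\Pi)\|<\infty. \tag{1}
$$

We call the rows of $\boldsymbol\Pi$ the *limit distributions*. If $\mathbf H$ is irreducible and aperiodic, the only limit distribution is its stationary distribution.

## 5 Policy Evaluation in SNS-MDPs

Starting from $\mathbf v_0\in\mathbb R^{\mathcal S}$, TD-learning performs the update

$$
\mathbf v_{k+1}(s)=\mathbf v_k(s)+\alpha_k\mathbb 1\{S_k=s\}\big(R_k+\gamma\mathbf v_k(S_{k+1})-\mathbf v_k(s)\big). \tag{2}
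$$

As in [1], the step-sizes are deterministic and non-negative, with

$$
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty. \tag{3}
$$

They need not be monotone. We say that *TD-learning converges to* $\mathbf w$ if $\mathbf v_k\to\mathbf w$ almost surely for every initial pair $Y_0$, every $\mathbf v_0$, and every such step-size sequence.

Under Assumption 1, let $\pi$ be the stationary distribution of $q$. The claim of [1, Theorem 2] is that TD-learning converges to

$$
\bar{\mathbf v}=(\mathbf I-\gamma\bar{\mathbf P})^{-1}\bar{\mathbf r},\qquad
\bar{\mathbf P}=\sum_e\pi(e)\mathbf P_e,\qquad
\bar{\mathbf r}=\sum_e\pi(e)\mathbf r_e. \tag{4}
$$

The correct weights depend on the state. For a distribution $\rho$ with $\rho(s)>0$ for all $s$, define

$$
\mathbf P_\rho(s,s')=\sum_e\rho(e\mid s)\mathbf P_e(s,s'),\qquad
\mathbf r_\rho(s)=\sum_e\rho(e\mid s)\mathbf r_e(s),
$$

$$
\mathbf v_\rho=(\mathbf I-\gamma\mathbf P_\rho)^{-1}\mathbf r_\rho. \tag{5}
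$$

The inverse exists because $\mathbf P_\rho$ is stochastic and $\gamma<1$.

**Theorem 1.** *For any SNS-MRP and any $\mathbf w\in\mathbb R^{\mathcal S}$, the following are equivalent:*

- *(a) TD-learning converges to $\mathbf w$.*
- *(b) Every limit distribution $\rho$ satisfies $\rho(s)>0$ for all $s$, and $\mathbf v_\rho=\mathbf w$.*

*In particular, if $\mathbf H$ is irreducible and aperiodic with stationary distribution $\rho$, then TD-learning converges to $\mathbf v_\rho$.*

*Proof.* Given in Section 8.

Taking $\mathbf w=\bar{\mathbf v}$ decides the claim of [1] for each individual model. Under Assumption 1, either part of (b) can fail.

**Proposition 1.** *There are SNS-MRPs satisfying Assumption 1 with each of the following properties:*

1. *The state space is $\{-1,1\}$ and $\bar{\mathbf v}=\mathbf 0$, but TD-learning converges to $\mathbf w(s)=2s/(8-\gamma)$.*
2. *From a suitable initial pair some state is never visited, so its estimate keeps its initial value.*

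*Proof.* Given in Section 9.

These examples locate two errors in the proof in [1]. Its computation of the mean update treats $S_k$ and $E_k$ as independent in equilibrium, which fails in the first example. Its irreducibility lemma fails in the second. The next result gives conditions that exclude these problems.

**Corollary 1.** *Let Assumption 1 hold.*

1. *If $q(e\mid e)>0$ for some $e$, then $\mathbf H$ has a unique stationary distribution $\rho$, and TD-learning converges to $\mathbf v_\rho$.*
2. *TD-learning converges to $\bar{\mathbf v}$ for every choice of rewards if and only if every limit distribution satisfies $\rho(s)>0$ and $\rho(e\mid s)=\pi(e)$ for all $s,e$.*
3. *The condition in part 2 holds if $q(e'\mid e)=\pi(e')$ for all $e,e'$. It also holds if all the $\mathbf P_e$ are equal.*

*Proof.* Given in Section 10.

Formula (4) is thus the right limit when the modes are drawn independently, or when only the rewards switch.

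## 6 Q-learning in SNS-MDPs

Now let the transitions $p_e(s'\mid s,a)$ and rewards $\mathbf r_e(s,a)$ depend on an action from a finite set $\mathcal A$. Actions are drawn from a fixed policy $\mu(\cdot\mid S_k)$, and $\mathbf H$ is formed from the kernels $\sum_a\mu(a\mid s)p_e(s'\mid s,a)$. At time $k$, Q-learning changes only the visited entry:

$$
\mathbf Q_{k+1}(S_k,A_k)=(1-\alpha_k)\mathbf Q_k(S_k,A_k)+\alpha_k\Big(R_k+\gamma\max_{a}\mathbf Q_k(S_{k+1},a)\Big).
$$

**Theorem 2.** *Suppose that $\mathbf H$ has a single limit distribution $\rho$, that $\rho(s)\mu(a\mid s)>0$ for all $s,a$, and that (3) holds. Then $\mathbf Q_k$ converges almost surely to the unique solution $\mathbf Q_\rho$ of*

$$
\mathbf Q(s,a)=\sum_e\rho(e\mid s)\Big(\mathbf r_e(s,a)+\gamma\sum_{s'}p_e(s'\mid s,a)\max_{a'}\mathbf Q(s',a')\Big). \tag{6}
$$

*Proof.* Given in Section 11.

The limit can depend on the behavior policy through $\rho$. With a single action Q-learning is TD-learning, so the first example of Proposition 1 also refutes [1, Theorem 5].

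## 7 Conclusion

Under hidden Markov switching, TD-learning weights each environment by its frequency at the state being updated. This invalidates the limit stated in [1]. The corrected limit follows from a convergent series and a pathwise contraction, with no regularity of the step-sizes beyond (3). The argument relies on the tabular form of the update, and we make no claim about function approximation or rates.

---

# Supplementary Sections

## 8 Proof of Theorem 1

We use two lemmas, one probabilistic and one deterministic. Let $\mathcal F_k$ be generated by the whole trajectory, including the hidden modes, up to and including $Y_k$.

**Lemma 1.** *Let the random variables $\xi_k$ be uniformly bounded and $\mathcal F_{k+1}$-measurable, with $\mathbb E[\xi_k\mid\mathcal F_k]=\mathbf g(Y_k)$ for a fixed function $\mathbf g$. Under (3), the series $\sum_k\alpha_k\big(\xi_k-(\boldsymbol\Pi\mathbf g)(Y_k)\big)$ converges almost surely.*

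*Proof.* Put $N_k=\xi_k-(\boldsymbol\Pi\mathbf g)(Y_k)$ and $c_n=\|\mathbf H^n(\mathbf I-\boldsymbol\Pi)\mathbf g\|$. The Markov property gives $|\mathbb E[N_{k+n}\mid\mathcal F_k]|\le c_n$, and $C=\sum_nc_n$ is finite by (1). Define

$$
U_k=\sum_{n\ge0}\alpha_{k+n}\,\mathbb E[N_{k+n}\mid\mathcal F_k].
$$

By Cauchy–Schwarz,

$$
\sum_kU_k^2\le C\sum_k\sum_nc_n\alpha_{k+n}^2\le C^2\sum_k\alpha_k^2<\infty.
$$

Hence $U_k\to0$, and the variables $D_k=\alpha_kN_k+U_{k+1}-U_k$ satisfy $\sum_k\mathbb E[D_k^2]<\infty$. They are $\mathcal F_{k+1}$-measurable, and $\mathbb E[D_k\mid\mathcal F_k]=0$ by the tower property. Their partial sums therefore form an $L^2$-bounded martingale, which converges almost surely. Since $\sum_{k<m}\alpha_kN_k=\sum_{k<m}D_k+U_0-U_m$, the lemma follows. ∎

**Lemma 2.** *Let $i$ range over a finite set, let $\gamma\in[0,1)$, and let $0\le\beta_k(i)\to0$. Suppose that vectors $\mathbf x_k$ and real numbers $\delta_k,\eta_k$ satisfy*

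$$
\mathbf x_{k+1}(i)=(1-\beta_k(i))\,\mathbf x_k(i)+\beta_k(i)(\delta_k+\eta_k),\qquad|\eta_k|\le\gamma\|\mathbf x_k\|. \tag{7}
$$

*If, for every $i$, $\sum_k\beta_k(i)=\infty$ and $\sum_k\beta_k(i)\delta_k$ converges, then $\mathbf x_k\to\mathbf 0$.*

*Proof.* After discarding finitely many terms, we may assume $\beta_k(i)\le1$. Let $\mathbf t_k(i)=\sum_{j\ge k}\beta_j(i)\delta_j$, so that $\mathbf t_k\to\mathbf 0$. Substituting $\mathbf z_k=\mathbf x_k+\mathbf t_k$ in (7) cancels $\delta_k$:

$$
\mathbf z_{k+1}(i)=(1-\beta_k(i))\,\mathbf z_k(i)+\beta_k(i)\big(\eta_k+\mathbf t_k(i)\big).
$$

Consequently,

$$
|\mathbf z_{k+1}(i)|\le(1-\beta_k(i))\,|\mathbf z_k(i)|+\beta_k(i)\big(\gamma\|\mathbf z_k\|+2\|\mathbf t_k\|\big). \tag{8}
$$

By induction, $\|\mathbf z_k\|\le\max\{\|\mathbf z_0\|,\ 2\sup_j\|\mathbf t_j\|/(1-\gamma)\}$. Thus $L=\limsup_k\|\mathbf z_k\|$ is finite. For any $c>\gamma L$ and all large $k$, (8) gives

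$$
|\mathbf z_{k+1}(i)|-c\le(1-\beta_k(i))\big(|\mathbf z_k(i)|-c\big).
$$

Since $\sum_k\beta_k(i)=\infty$, every tail product of the factors $1-\beta_k(i)$ is zero. So $\limsup_k|\mathbf z_k(i)|\le c$ for each $i$, that is, $L\le c$. Hence $L\le\gamma L$, which forces $L=0$. ∎

To apply the lemmas, let

$$
\delta_k=R_k+\gamma\mathbf w(S_{k+1})-\mathbf w(S_k)
$$

be the TD error at $\mathbf w$. The update (2) has the form (7) with

$$
\mathbf x_k=\mathbf v_k-\mathbf w,\qquad\beta_k(s)=\alpha_k\mathbb 1\{S_k=s\},\qquad\eta_k=\gamma\mathbf x_k(S_{k+1}).
$$

Given $\mathcal F_k$, the variables $\mathbb 1\{S_k=s\}$ and $\mathbb 1\{S_k=s\}\delta_k$ have means $\mathbf f_s(Y_k)$ and $\mathbf g_s(Y_k)$, where

$$
\mathbf f_s(s',e)=\mathbb 1\{s'=s\},\qquad
\mathbf g_s(s',e)=\mathbb 1\{s'=s\}\,(\mathbf r_e+\gamma\mathbf P_e\mathbf w-\mathbf w)(s).
$$

For a distribution $\rho$ we have $\rho\mathbf f_s=\rho(s)$. When these marginals are positive, $\rho\mathbf g_s=\rho(s)(\mathbf r_\rho+\gamma\mathbf P_\rho\mathbf w-\mathbf w)(s)$. Condition (b) therefore says exactly that, entrywise,

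$$
\boldsymbol\Pi\mathbf f_s>\mathbf 0\quad\text{and}\quad\boldsymbol\Pi\mathbf g_s=\mathbf 0\qquad\text{for all }s. \tag{9}
$$

### 8.1 Condition (b) Implies Convergence

Fix $s$ and assume (9). Lemma 1 with $\xi_k=\mathbb 1\{S_k=s\}\delta_k$ shows that $\sum_k\beta_k(s)\delta_k$ converges almost surely.

Lemma 1 with $\xi_k=\mathbb 1\{S_k=s\}$ shows that, almost surely, $\sum_k\beta_k(s)$ differs by a convergent series from $\sum_k\alpha_k(\boldsymbol\Pi\mathbf f_s)(Y_k)$. The latter is infinite, because $\boldsymbol\Pi\mathbf f_s$ has a positive minimum and $\sum_k\alpha_k=\infty$.

Lemma 2 now applies on almost every trajectory and gives $\mathbf v_k\to\mathbf w$. ∎

### 8.2 Convergence Implies Condition (b)

Assume (a), and fix a limit distribution $\rho$ and a state $s$. Draw $Y_0$ from $\rho$. Convergence still holds, by conditioning on $Y_0$. Choose $\alpha_{dn}=1/(n+1)$ and set all other step-sizes to zero. Since $\rho\mathbf H^d=\rho$, each $Y_{dn}$ has distribution $\rho$.

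If $\rho(s)=0$, then coordinate $s$ is almost surely never updated. This contradicts (a) for $\mathbf v_0(s)\ne\mathbf w(s)$, so $\rho\mathbf f_s>0$.

Because $\alpha_k\le1$, induction in (2) gives $\|\mathbf v_k\|\le\max\{\|\mathbf v_0\|,\ \max_e\|\mathbf r_e\|/(1-\gamma)\}$. Bounded convergence then yields $\mathbb E\|\mathbf x_k\|\to0$. Taking expectations in (7),

$$
\mathbb E[\mathbf x_{d(n+1)}(s)]-\mathbb E[\mathbf x_{dn}(s)]=\frac{\rho\mathbf g_s+o(1)}{n+1}.
$$

The left side has bounded partial sums and the harmonic series diverges, so $\rho\mathbf g_s=0$. This proves (9). ∎

## 9 Proof of Proposition 1

**Part 1.** Let $\mathcal S=\mathcal E=\{-1,1\}$ and

$$
q(e'\mid e)=\frac{2+ee'}4,\qquad p_e(s'\mid s)=\frac{2+es'}4,\qquad\mathbf r_e(s)=e.
$$

All transition probabilities are positive, so Assumption 1 holds and $\mathbf H$ is irreducible and aperiodic. The distribution $\pi$ is uniform, which gives $\bar{\mathbf r}=\mathbf 0$ and $\bar{\mathbf v}=\mathbf 0$.

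The stationary distribution $\rho$ of $\mathbf H$ has $\mathcal E$-marginal $\pi$, and the rows of $\mathbf H$ depend only on $e$. Hence

$$
\rho(s',e')=\frac12\sum_{e=\pm1}\frac{(2+es')(2+ee')}{16}=\frac{4+s'e'}{16}.
$$

Thus $\rho(e\mid s)=(4+se)/8$, and

$$
\mathbf r_\rho(s)=\frac s4,\qquad\sum_{s'}\mathbf P_\rho(s,s')\,s'=\sum_e\rho(e\mid s)\,\frac e2=\frac s8.
$$

The vector $\mathbf w(s)=cs$ solves $\mathbf w=\mathbf r_\rho+\gamma\mathbf P_\rho\mathbf w$ when $c=1/4+\gamma c/8$, that is, when $c=2/(8-\gamma)$. By Theorem 1, TD-learning converges to this vector.

**Part 2.** Let $\mathcal S=\{1,2,3,4\}$ and $\mathcal E=\{1,2,3\}$, with $q(e'\mid e)=1/2$ for $e'\ne e$. In mode $e$, every state $s\ne e$ moves to state $e$, and state $e$ moves to a uniformly random state.

Each $\mathbf P_e$ is irreducible and has a loop at $e$. The chain $q$ is irreducible and has cycles of lengths 2 and 3. So Assumption 1 holds.

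If $S_k\ne E_k$, then $S_{k+1}=E_k\ne E_{k+1}$. Starting from $Y_0=(1,2)$, the state therefore stays in $\{1,2,3\}$, and $\mathbf v_k(4)=\mathbf v_0(4)$ for all $k$. ∎

**Remark.** In [1], the SNS value is first defined as the expected discounted return from $S_0=s$ with $E_0\sim\pi$. In Part 1 this return is also zero, so the claim fails under that reading too.

The identification of this return with (4) in [1, Theorem 1] is false as well. Keep the dynamics of Part 1 and take $\mathbf r_e(s)=se$ and $\gamma>0$. Then $\bar{\mathbf v}=\mathbf 0$ and $\mathbb E[R_0]=0$. For $k\ge1$ we have $Y_k\sim\rho$ and $\mathbb E[R_k]=1/4$, so the return is $\gamma/(4(1-\gamma))$.

## 10 Proof of Corollary 1

**Part 1.** Suppose $q(e\mid e)>0$. From any pair, the chain can reach mode $e$ and stay there while the state moves according to $\mathbf P_e$. Every point of $\mathcal S\times\{e\}$ is therefore accessible from every pair. So $\mathbf H$ has exactly one closed class. This class contains $\mathcal S\times\{e\}$, and it is aperiodic because $\mathbf P_e$ is. The unique stationary distribution $\rho$ is then the only limit distribution, and $\rho(s)\ge\rho(s,e)>0$. Theorem 1 applies.

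**Part 2.** If the condition holds, then (5) reduces to (4) for every limit distribution, and Theorem 1 gives convergence. Conversely, fix $e_0$ and take $\mathbf r_e(s)=\mathbb 1\{e=e_0\}-\pi(e_0)$, so that $\bar{\mathbf v}=\mathbf 0$. Theorem 1 forces $\rho(s)>0$ and $\mathbf v_\rho=\mathbf 0$. Hence $\mathbf r_\rho=\mathbf 0$, which says that $\rho(e_0\mid s)=\pi(e_0)$.

**Part 3.** In both cases, for $n\ge1$,

$$
\mathbf H^n\big((s,e),(s',e')\big)=(\mathbf P_e\bar{\mathbf P}^{\,n-1})(s,s')\;q^n(e'\mid e).
$$

The matrix $\bar{\mathbf P}$ is irreducible and aperiodic, since $\bar{\mathbf P}\ge\pi(e)\mathbf P_e$ entrywise and $\pi(e)>0$. Let $\nu>0$ be its stationary distribution. The right side tends to $\nu(s')\pi(e')$, which satisfies the condition in part 2. ∎

## 11 Proof of Theorem 2

The right side of (6) is a $\gamma$-contraction in $\|\cdot\|$, so $\mathbf Q_\rho$ exists and is unique. The error $\mathbf x_k=\mathbf Q_k-\mathbf Q_\rho$, viewed as a vector indexed by $(s,a)$, satisfies (7) with

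$$
\begin{aligned}
\beta_k(s,a)&=\alpha_k\mathbb 1\{S_k=s,\ A_k=a\},\\
\delta_k&=R_k+\gamma\max_{a'}\mathbf Q_\rho(S_{k+1},a')-\mathbf Q_\rho(S_k,A_k),\\
\eta_k&=\gamma\max_{a'}\mathbf Q_k(S_{k+1},a')-\gamma\max_{a'}\mathbf Q_\rho(S_{k+1},a').
\end{aligned}
$$

Apply Lemma 1 to $\xi_k=\mathbb 1\{S_k=s,A_k=a\}$. Here $\boldsymbol\Pi\mathbf g$ is the positive constant $\rho(s)\mu(a\mid s)$, so $\sum_k\beta_k(s,a)=\infty$ almost surely.

Apply it again to $\xi_k=\mathbb 1\{S_k=s,A_k=a\}\delta_k$. Now $\boldsymbol\Pi\mathbf g=\mathbf 0$ by (6), so $\sum_k\beta_k(s,a)\delta_k$ converges almost surely. Lemma 2 completes the proof. ∎

## 12 Background on Markov Chains

We use the limit theorem for finite Markov chains in the following form (see, e.g., [13]). If $d$ is a common multiple of the periods of the closed communicating classes of a stochastic matrix $\mathbf H$, then $\mathbf H^{dn}$ converges to a stochastic matrix $\boldsymbol\Pi$. If there is exactly one closed class and it is aperiodic, then every row of $\boldsymbol\Pi$ is the unique stationary distribution, which is positive on that class.

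It remains to check the summability in (1). The limit satisfies $\mathbf H^d\boldsymbol\Pi=\boldsymbol\Pi\mathbf H^d=\boldsymbol\Pi^2=\boldsymbol\Pi$, so $\mathbf H^{dn}-\boldsymbol\Pi=(\mathbf H^d-\boldsymbol\Pi)^n$ for $n\ge1$. These powers tend to zero, so one of them has norm below 1 and they decay geometrically. For $0\le j<d$,

$$
\|\mathbf H^{dn+j}(\mathbf I-\boldsymbol\Pi)\|=\|\mathbf H^j(\mathbf H^{dn}-\boldsymbol\Pi)\|\le\|\mathbf H^{dn}-\boldsymbol\Pi\|.
$$

Summing over $n$ and $j$ gives (1).
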